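# A UNIVERSALITY THEOREM FOR WOLFE'S DUAL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Summary.** Every zero-one integer program is shown to be, in terms of the multipliers, the Wolfe dual of a $C^\infty$ convex program with linear constraints, whose own value is that of the linear relaxation. Every continuous maximization problem on a compact Euclidean set arises similarly, after a change of variables, from a $C^1$ convex program. The value of Wolfe's dual is NP-hard to approximate, and for computable $C^\infty$ data its equality with the primal value is undecidable. For real-analytic data, in contrast, the dual is a concave problem in the multipliers. The three cases left open in Wolfe's table are settled for both classes of data.

**1. Introduction.** Wolfe [15] attached a dual problem to every differentiable convex program. He proved that if the primal has a solution and satisfies the constraint qualification of Kuhn and Tucker, then the dual has a solution and the values agree. He left three combinations of primal and dual outcomes undecided. He also observed that the dual need not be a convex problem, and expected it usually to be the harder of the two.

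This note shows how much is lost when the primal need not have a solution. Taking the Lagrangian dual of a non-convex problem twice yields a convex relaxation. We show that if the first dual is suitably smoothed, and the second is taken in Wolfe's sense, the non-convex problem itself returns (Theorems 1 and 2). Every integrality gap of a zero-one program is thus a Wolfe duality gap. Unless P = NP, no polynomial-time test recognizes the smooth convex programs whose two values agree, and for computable objectives there is no algorithmic test at all (Theorems 3 and 4). These statements hold with linear constraints having independent gradients. Sec. 4 gives sharp forms of what survives, and Sec. 5 treats the undecided cases.

Converse duality under additional hypotheses goes back to work such as Mangasarian's [7]. The closest antecedents of our construction are Rockafellar's example of a non-convex subdifferential domain [12, Sec. 23] and the families of such domains constructed by Moffat, Moursi and Wang [8]. Ahmadi and Zhang [1] proved that testing attainment is NP-hard, but for non-convex polynomial programs. For convex functions with suitable growth, Friedland and Lim [4] showed that Fenchel conjugation preserves polynomial-time computability. I know of no earlier hardness theorem for the Wolfe dual of a convex program.

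Three borrowed devices are combined below: the smoothing of Nesterov [9], Huber's use of a scale parameter as a variable [5], and the concave function vanishing on zero-one vectors used by Raghavachari [10].

**2. The problems.** Let $f$ be convex and $g_1,\dots,g_m$ concave, all differentiable on $R^n$, and put $L(x,u)=f(x)-\sum_i u_ig_i(x)$.

*Primal problem.* Minimize $f(x)$ subject to
$$g_i(x)\ge0,\qquad i=1,\dots,m.\tag{1}$$

*Dual problem.* Maximize $L(x,u)$ subject to
$$\nabla_xL(x,u)=0,\qquad u\ge0.\tag{2}$$

Let $V$ be the primal infimum and $v$ the dual supremum, with $V=+\infty$ or $v=-\infty$ for inconsistent constraints. Always $v\le V$ [15, Theorem 1].

Let $U$ be the set of $u$ occurring in (2), that is, of those $u\ge0$ for which $L(\cdot,u)$ attains its minimum. On $U$ the dual objective is the concave function $\inf_xL(x,u)$. Any failure of convexity in the multipliers therefore lies in $U$.

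We use three standard facts about a finite convex function [12, Sec. 8]. If it is bounded above on a half-line, it is non-increasing on every line in that direction. If it is bounded above on no half-line, its level sets are compact. If it is affine on one line, it is affine with the same slope on all parallel lines.

A vector $d\ne0$ is a *recession direction of the constraints* if every $g_i$ is non-decreasing along $d$. It is a *recession direction of the problem* if also $f$ is non-increasing along $d$. The classical exponential penalty disposes of problems having no such direction.

**Lemma 1.** If the problem has no recession direction, then $v=V$, and the primal has a solution if it is consistent.

*Proof.* The sets $\{x: f(x)\le\alpha,\ g(x)\ge0\}$ contain no half-line and so are compact. This gives the second assertion.

Let $\gamma<V$, and put $a_0=f-\gamma$ and $a_i=-g_i$. The function $\max_i a_i$ is positive and has compact level sets, so it has a minimum $\delta>0$. For $k>0$ the function $\sum_{i=0}^m e^{ka_i}$ likewise has a minimizer $x$. With $u_i=e^{ka_i(x)-ka_0(x)}$ the pair $(x,u)$ satisfies (2), and
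$$e^{ka_0(x)}\,[L(x,u)-\gamma]=\sum_{i=0}^m a_i(x)e^{ka_i(x)}\ge\delta-\frac m{ek}.$$
Taking $k$ large gives $v>\gamma$. ∎

**3. The universality theorems.** Let $S$ be a non-empty bounded subset of the non-negative orthant of $R^m$. Let $K$ be its closed convex hull, and put $\sigma(z)=\sup_{u\in S}uz$. For a matrix $A$ and vectors $b,p$, consider the problem
$$\text{Maximize } ub\quad\text{subject to}\quad uA=p,\quad u\in S.\tag{3}$$
Its *relaxation* has $K$ in place of $S$. We pair it with a primal problem in the variables $x=(y,z,t)$, where $z\in R^m$ and $t\in R$:
$$\text{Minimize } py+F(z,t)\quad\text{subject to}\quad Ay+z\ge b.\tag{4}$$
These constraints are linear and have independent gradients.

Say that $F$ *represents* $S$ if it is convex and differentiable and, with $F_t=\partial F/\partial t$,
$$\inf_tF(z,t)=\sigma(z),\qquad S=\{\nabla_zF(z,t):F_t(z,t)=0\}.$$

**Lemma 2.** If $F$ represents $S$, then the dual of (4) is (3), in the following sense: $U$ is the constraint set of (3), and the dual objective equals $ub$ wherever (2) holds. The value $V$ of (4) is that of the relaxation.

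*Proof.* The constraints (2) read
$$uA=p,\qquad u=\nabla_zF(z,t),\qquad F_t(z,t)=0,\qquad u\ge0,$$
which identifies $U$. At such a point $t$ minimizes $F(z,\cdot)$, so $F(z,t)=\sigma(z)$. The gradient inequality for $F$ gives $\sigma(z')\ge\sigma(z)+u(z'-z)$ for all $z'$. Taking $z'=0$ and $z'=2z$ shows that $\sigma(z)=uz$. Hence
$$L=py+uz-u(Ay+z-b)=ub.$$
Since $\sigma$ is non-decreasing in each variable and $K$ is compact, the minimax theorem gives
$$V=\inf_y\,[py+\sigma(b-Ay)]=\inf_y\max_{u\in K}\,[ub+(p-uA)y]=\sup\{ub:u\in K,\ uA=p\}.\qquad∎$$

Our principal construction is the following.

**Theorem 1.** Let $S$ be compact and lie on a sphere $|u-c|=R$. Put $\omega(u)=\frac12(R^2-|u-c|^2)$ and
$$F(z,t)=\max_{u\in K}\,[uz+e^t\omega(u)].\tag{5}$$
Then $F$ is continuously differentiable and represents $S$. Thus, for all $A,b,p$, the dual of (4) is (3).

*Proof.* On $K$ the function $\omega$ is bounded and non-negative. So $F$ is a maximum of convex functions of $(z,t)$, and $\inf_tF=\sigma$. A point of the sphere is not a convex combination of other points of it, so the zeros of $\omega$ in $K$ are exactly the points of $S$.

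The bracket in (5) is strictly concave in $u$ and has a unique maximizer $u$. By the usual rule for differentiating a maximum over a compact set, $F$ is continuously differentiable, with
$$\nabla_zF=u,\qquad F_t=e^t\omega(u).$$
Thus $F_t=0$ exactly when $u\in S$. Each $s\in S$ is the maximizer for $z=s-c$, $t=0$. ∎

The sphere is no real restriction. Suppose $\phi(\xi)$ is to be maximized subject to $\psi(\xi)=0$ over a compact Euclidean set, with $\phi$ and $\psi$ continuous. Append one coordinate to the points $(\xi,\psi(\xi),\phi(\xi))$ to place them on a large hemisphere, and translate them into the orthant. This gives a problem (3) with a homeomorphic constraint set and, up to an additive constant, the same objective.

For infinitely differentiable examples we smooth in another way. Let $\rho$ be the probability density proportional to $\exp[-1/(1-s^2)]$ on $(-1,1)$ and zero elsewhere.

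**Lemma 3.** Let $h$ be a finite convex function on $R^m$, and put
$$F(z,t)=\int h(z+e^t\xi)\,\rho(\xi_1)\cdots\rho(\xi_m)\,d\xi.\tag{6}$$
Then $F$ is convex, of class $C^\infty$, and non-decreasing in $t$, with $\inf_tF(z,t)=h(z)$. The following are equivalent: $F_t(z,t)=0$; $F(z,t)=h(z)$; $h$ is affine on the cube $z+e^t[-1,1]^m$. When they hold, $\nabla_zF(z,t)=\nabla h(z)$.

*Proof.* With a real $\varepsilon$ in place of $e^t$, the integral is convex in $(z,\varepsilon)$ and even in $\varepsilon$. It is therefore non-decreasing for $\varepsilon\ge0$, and it equals $h(z)$ at $\varepsilon=0$. This gives the convexity, the monotonicity, the infimum, and the equivalence of the first two conditions. Smoothness follows on taking $z+e^t\xi$ as the variable of integration.

If $s$ is a subgradient of $h$ at $z$, then $F(z,t)-h(z)$ is the mean of the continuous non-negative function $h(z+e^t\xi)-h(z)-e^ts\xi$. This mean is zero exactly when $h$ is affine on the cube. In that case $F(\cdot,t)-h$ has a minimum at $z$, so the gradients agree. ∎

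Call $s$ a *corner* of $S$ if $\sigma(z)=sz$ on some non-empty open set. Since $\sigma$ is positively homogeneous, it is linear on any open set on which it is affine. Lemmas 2 and 3 now give

**Theorem 2.** If $S$ coincides with its set of corners, then the $C^\infty$ function (6), with $h=\sigma$, represents $S$. In particular, let $H(r)=\int\max(r+s,0)\rho(s)\,ds$. The dual of the convex program
$$\text{Minimize } py+\sum_{i=1}^m e^tH(e^{-t}z_i)\quad\text{subject to}\quad Ay+z\ge b\tag{7}$$
is the integer program
$$\text{Maximize } ub\quad\text{subject to}\quad uA=p,\quad u\in\{0,1\}^m,$$
and the value of (7) is that of the linear relaxation.

**Theorem 3.** For the programs (7) with rational $A,b,p$, the value $V$ is computable in polynomial time. However:

(a) deciding whether the dual is consistent is NP-complete;

(b) deciding whether $v=V$ is NP-hard, even when the dual has a solution;

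(c) for $0<\varepsilon<\frac12$, approximating $v$ within a factor $m^{1/2-\varepsilon}$ is NP-hard, even when $0<v\le V<\infty$.

*Proof.* $V$ is the value of a linear program. Part (a) is the NP-completeness of zero-one programming [6].

For (b), take an instance of the NP-complete exact cover problem [6], with incidence vectors $\chi_j$. Maximize $w$ over the zero-one solutions of
$$\sum_ju_j\chi_j=(w,\dots,w).$$
Zero is a solution and $V\le1$. An exact cover exists if and only if $V=1$ and $v=V$.

For (c), take a graph with $N$ vertices. Maximize the sum of the vertex variables subject to $u_i+u_j+u_{ij}=1$ for each edge $ij$. Then $v$ is the independence number, and $m\le N^2$. Zuckerman [16] proved that approximating the clique number, and hence this number, within $N^{1-2\varepsilon}$ is NP-hard. ∎

With (5), and with $S$ a product of unit circles centered at $(1,1)$, consistency of the dual is even complete for the existential theory of the reals. Indeed, a graph can be realized as a plane linkage with unit bars exactly when its oriented edges can be given unit vectors whose signed sums vanish on a basis of cycles. This is a system of the form (3), and Schaefer [14] proved the linkage problem complete for that theory.

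Infinite sets of corners lead beyond computability.

**Theorem 4.** There are a fixed computable $C^\infty$ convex function $f$, and a computable sequence of systems of rational linear constraints, with the following properties. The systems all have the same size and have independent gradients. For each of them $V=1$, the dual has a solution, and $v$ is $0$ or $1$. No algorithm decides, given $N$, whether $v=V$ for the $N$th system.

*Proof.* Let $W$ be a recursively enumerable, non-recursive set of positive integers. By the theorem of Davis, Putnam, Robinson and Matiyasevich [3], there are polynomials $P_1,P_2$ with positive integer coefficients such that $N\in W$ exactly when
$$P_1(N,a)+1=P_2(N,a)+1$$
has a solution $a$ in positive integers.

Write both sides as trees of additions and multiplications, and give each operation a quadruple $(\alpha,\beta,\alpha+\beta,\alpha\beta)$. The equation becomes a list of conditions on $r$ such quadruples of positive integers. Each condition either equates two entries, or prescribes for one entry the value $1$ or $N$. The conditions of the first kind connect all the quadruples. There is at least one condition of the second kind, and a prescribed entry occurs in no other condition.

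Let $Q\subset R^4$ consist of the points
$$\Big(\pm\frac1\alpha,\ \pm\frac1\beta,\ \pm\frac1{\alpha+\beta},\ \pm\frac1{\alpha\beta}\Big),\quad \alpha,\beta=1,2,\dots,\qquad\text{and}\qquad(\pm2,\pm2,\pm2,\pm2),$$
all signs being independent. Put $\hat q=(q,|q|^2)$ and $\hat Q=\{\hat q:q\in Q\}$. We claim that $\hat Q$ coincides with its set of corners.

Each $q\in Q$ is isolated in $Q$. For $z=(2q,-1)$, the quantity $z(\hat q-\hat q')=|q-q'|^2$ is therefore bounded away from zero as $q'$ ranges over the other points of $Q$. Since $\hat Q$ is bounded, $\hat q$ remains the maximizer for all nearby $z$. So $\hat q$ is a corner.

Conversely, suppose that the support function of $\hat Q$ equals $sz$ for $|z-z^0|\le\eta$, where $\eta>0$. Then
$$z^0(s-\hat q')\ge\eta\,|s-\hat q'|\qquad\text{for all }q'\in Q.\tag{8}$$
The left side has infimum zero, so $s=\hat q$ for some $q$ in the closure of $Q$. If $q\notin Q$, choose $q_k\to q$ in $Q$ so that each coordinate is either constant or tends to zero. Changing the signs of the latter coordinates shows that $2q-q_k\in Q$. Adding (8) for $q_k$ and for $2q-q_k$ gives
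$$-2z^0_5\,|q_k-q|^2\ge2\eta\,|q_k-q|,$$
which is false for large $k$. The claim follows.

Now put $c=(2,2,2,2,0)$ and $S=(\hat Q+c)^r\times\{0,1\}$. The support function of a product is the sum of those of its factors, so $S$ too coincides with its set of corners. Theorem 2 therefore applies.

Regard a point of $S$ as $r$ points of $Q$ and a last coordinate $w$. When two entries were equated above, equate the corresponding coordinates of these points. When an entry was prescribed to be $M$, require its coordinate to equal $w/M+2(1-w)$. Maximize $w$. This is a problem (3) in which only $A$ depends on $N$, so the objective $f$ of (4) is fixed.

For $w=0$, taking every point to be $(2,2,2,2)$ satisfies the equations. For $w=1$, a prescribed coordinate has absolute value at most $1$. By connectedness, none of the $r$ points is then of the form $(\pm2,\pm2,\pm2,\pm2)$. Taking reciprocals of absolute values shows that the equations are solvable with $w=1$ exactly when $N\in W$. Thus $v=1$ for $N\in W$, and $v=0$ otherwise.

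In the relaxation the points range over $[-2,2]^4$. We may take $w=1$ and set all unprescribed coordinates to zero, so $V=1$.

Finally, replacing $\alpha,\beta$ by $\min(\alpha,k),\min(\beta,k)$ moves each coordinate of a point of $Q$ by at most $1/k$. Hence $\sigma$, and with it (6), can be computed to any given accuracy. ∎

**4. The surviving duality theorems.** Real-analytic functions cannot replace the $C^\infty$ functions of Theorem 2. The reason is the "faithful convexity" of Rockafellar [11], who used it to exclude Lagrangian duality gaps.

Call a convex function *regular* if, for some subspace $D$, it is invariant under translations in $D$ and tends to $+\infty$ with the distance from $D$. A regular function attains its minimum. A sum of regular functions is regular, with the intersection of their subspaces.

An analytic convex function which attains its minimum is regular. Indeed, its set of minimizers contains the line through any two of its points, so it is a translate of a subspace $D$. The facts in Sec. 2 then give invariance under $D$ and compact level sets in $D^\perp$.

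The *constraint qualification* requires, at every $x$ satisfying (1), that each $d$ with $\nabla g_i(x)d\ge0$ for all active $i$ be tangent to an arc in the constraint set.

**Theorem 5.** Let $f$ and the $g_i$ be real-analytic, and let the dual be consistent.

(a) The set $U$ is convex.

(b) There is a set $J$ of constraints, containing all the linear ones, such that $v$ is the infimum $V_J$ of $f$ under these constraints alone. This infimum is attained if they are consistent.

(c) If the primal is consistent and satisfies the constraint qualification, then the dual has a solution, whether or not the primal has one.

*Proof.* $U$ is the set of $u\ge0$ for which $L(\cdot,u)$ is regular, which proves (a).

By (a), some $\bar u\in U$ has a support $I$ containing the support of every member of $U$. Let $D$ be the subspace belonging to $L(\cdot,\bar u)$. Let $J$ be the set of $i$ for which $g_i$ is affine on all lines parallel to $D$. If a sum of convex functions is constant on a line, each is affine there. So $f$ is affine on those lines, and $I\subset J$. Weak duality for the constraints $J$ gives $v\le V_J$.

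Put $\Phi=(f,(-g_i)_{i\in J})$. There is a linear map $B$ with $\Phi(x+d)=\Phi(x)+Bd$ for $d\in D$. We claim that the convex set
$$C=\{a:a\ge\Phi(x)\text{ for some }x\}$$
is closed. Suppose $a_k\to a$ and $a_k\ge\Phi(x_k+d_k)$, with $x_k\in D^\perp$ and $d_k\in D$. Then $L(x_k,\bar u)$ is bounded above, so a subsequence of $x_k$ converges to some $x$. The vectors $a_k-\Phi(x_k)$ lie in the sum of $BD$ and the orthant, which is a polyhedral cone. Hence so does $a-\Phi(x)$, and $a\in C$. In particular, $V_J$ is attained when finite.

For $\gamma<V_J$, separate $(\gamma,0)$ strictly from $C$. This gives $\lambda\ge0$, $u\ge0$ and $\delta>0$ with
$$\psi=\lambda(f-\gamma)-\sum_{i\in J}u_ig_i\ge\delta .$$
The function $\psi$ is affine along $D$ and bounded below, so it is invariant under $D$. For small $\eta>0$, the function $\psi+\eta[L(\cdot,\bar u)-\gamma]$ is therefore regular and positive. After division by $\lambda+\eta$ it has the form $L(\cdot,u')-\gamma$. Thus $u'\in U$ and $v>\gamma$, proving (b).

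For (c), let $\bar x$ be a relative interior point of the constraint set, and $\bar x+T$ the affine hull of that set. Let $E$ index the constraints active at $\bar x$. For $i\in E$, the function $g_i$ vanishes on the constraint set by concavity, and on $\bar x+T$ by analyticity. It is thus invariant under $T$, and has a constant gradient $a_i\in T^\perp$ on $\bar x+T$. The qualification gives
$$\{d:a_id\ge0\text{ for all }i\in E\}=T.\tag{9}$$
By Farkas' lemma the $a_i$ generate $T^\perp$ as a cone. Hence $\sum_E\lambda_ia_i=0$ for some strictly positive $\lambda_i$. The function $-\sum_E\lambda_ig_i$ has a minimum at $\bar x$ and so is regular. Adding it to $L(\cdot,\bar u)$ shows that $E\subset I\subset J$.

By (9) and concavity, the constraints $E$ define exactly $\bar x+T$. The other constraints in $J$ hold strictly at $\bar x$. Apply the Kuhn–Tucker theorem under Slater's condition within $\bar x+T$, at a point $x^0$ attaining $V_J$. It gives $u_i\ge0$ with $u_ig_i(x^0)=0$ and
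$$\nabla f(x^0)-\sum_{i\in J\setminus E}u_i\nabla g_i(x^0)\in T^\perp .$$
Write this vector as $\sum_Eu_ia_i$ with $u_i\ge0$, and put $u_i=0$ outside $J$. Then $(x^0,u)$ satisfies (2), and $L(x^0,u)=f(x^0)=v$. ∎

One may try to strengthen the dual by using several points, as cutting-plane methods do. Write $\phi^w(x)=\phi(w)+\nabla\phi(w)(x-w)$. Let $v_k$ be the supremum of the constants $\gamma$ for which, identically in $x$,
$$\gamma=\sum_{j=1}^k\Big[\lambda_jf^{w_j}(x)-\sum_iu_{ij}\,g_i^{w_j}(x)\Big]\tag{10}$$
for some points $w_j$ and non-negative weights with $\sum_j\lambda_j=1$. Then $v=v_1\le v_2\le\dots\le V$. Related certificates for attained minima over discrete sets are studied in [2].

**Theorem 6.** (a) If the primal is consistent, then $v_k=v_n$ for all $k\ge n$.

(b) For each $n\ge2$ there is a $C^\infty$ convex program with one linear constraint for which $v_1=v_{n-1}=-1$ and $v_n=V=0$.

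(c) For real-analytic data, $v_k=v$ for all $k$.

*Proof.* (a) By Lemma 1 we may assume that the problem has a recession direction $d$. Every term of (10) is non-increasing along $d$, so each tangent plane of positive weight is constant along $d$.

Using only these planes, minimize $r$ subject to $r\ge f^{w_j}(x)$ and $g_i^{w_j}(x)\ge0$, with $x\in d^\perp$. This linear program has $n$ unknowns, is consistent, and has value at least $\gamma$. Its dual has an optimal solution with at most $n$ positive components. That solution is an identity (10) with at most $n$ points and a constant at least $\gamma$.

(b) Let $s_1,\dots,s_n$ be the vertices of a regular simplex centered at the origin of $R^{n-1}$. Minimize (6), with $h(z)=\max_js_jz$, subject to $s_1z+1\ge0$. Then $V=0$.

Since $F_t\ge0$, only tangent planes with $F_t=0$ can have positive weight in (10). By Lemma 3 these are the functions $s_jz$. If $u$ is the total weight of the constraint, (10) says that $\gamma=-u$ and that $us_1$ is a convex combination of at most $k$ vertices. For $u=1$ one vertex suffices. For $0\le u<1$ the point $us_1$ is interior to the simplex, and all $n$ are needed.

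(c) Given (10), put $u_i=\sum_ju_{ij}$. Then
$$L(\cdot,u)-\gamma=\sum_j\lambda_j(f-f^{w_j})+\sum_{i,j}u_{ij}(g_i^{w_j}-g_i)$$
is a sum of non-negative regular functions. Hence $u\in U$ and $v\ge\gamma$. ∎

Wolfe's third theorem states that a consistent dual is unbounded when the primal constraints are linear and inconsistent. Its exact range can be described. By the *linearization at $w$* we mean the system $g_i^w(x)\ge0$, $i=1,\dots,m$.

**Theorem 7.** For inconsistent constraints (1), the following are equivalent:

(a) for every differentiable convex $f$, the dual is inconsistent or unbounded;

(b) every half-line in a recession direction of the constraints contains a point at which the linearization is inconsistent.

*Proof.* Assume (b), and let $(x,u)$ satisfy (2). If the problem has no recession direction, then $v=+\infty$ by Lemma 1. If it has one, $d$, then every point $x+sd$ with $s\ge0$ minimizes $L(\cdot,u)$. At one such point $w$ the linearization is inconsistent. Farkas' lemma gives $u^*\ge0$ with
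$$\sum_iu_i^*\nabla g_i(w)=0,\qquad\sum_iu_i^*g_i(w)<0.$$
As in Wolfe's proof, the pairs $(w,u+su^*)$ satisfy (2), and their objective tends to $+\infty$ with $s$.

Suppose (b) fails on the half-line $x^0+sd$, $s\ge0$, where $|d|=1$. Take
$$f(x)=\big[\,|x-x^0|-d(x-x^0)\,\big]^2 .$$
This function is convex and differentiable, and vanishes with its gradient on the half-line. Elsewhere $\nabla f(x)d=-2f(x)/|x-x^0|<0$.

Since $\nabla g_i(x)d\ge0$, the constraints (2) force $x$ onto the half-line, with $\sum_iu_i\nabla g_i(x)=0$. Consistency of the linearization there gives $L(x,u)\le0$. The pair $(x^0,0)$ attains $0$, so (a) fails. ∎

**5. The state of affairs.** The rows below are the three cases marked as unsettled in [15, Sec. 4]. As there, the constraint qualification is assumed; it is vacuous for inconsistent constraints. Each case occurs with two variables and one constraint.

TABLE. *Occurrence of the three cases.*

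| Primal | Dual | $C^\infty$ | $C^\infty$, linear constraints | Analytic | Analytic, linear constraints | $n=1$ |
|---|---|---|---|---|---|---|
| Bounded, no solution | Has solution | YES (a) | YES (a) | YES (d) | NO (f) | NO (h) |
| Bounded, no solution | Bounded, no solution | YES (b) | YES (b) | NO (f) | NO (f) | NO (h) |
| Inconsistent | Bounded, no solution | YES (c) | NO (g) | YES (e) | NO (g) | NO (h) |

The examples have two real variables $z,t$. In (a)–(c) the objective is (6), and the assertions follow from Lemma 3.

(a) Take $h(z)=|z|$ and $g=z+1$. Then $V=0$ is not attained, while $U=\{1\}$ and $v=-1$ is attained.

(b) Let $h(z)=z+z^2$ for $|z|\ge1$, at $0$, and at the points $\pm1/k$. Let $h$ be affine between consecutive points $\pm1/k$, and take $g=z$. Then $V=0$ is not attained. A dual point has $z$ between consecutive points $\alpha,\beta$, multiplier $1+\alpha+\beta$, and objective $-\alpha\beta$. The dual values are thus the numbers $-1/[k(k+1)]$.

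(c) Take $h(z)=-z+\max(1-z,0)^2$ and $g=-1-z^2$. The dual points have $z>1$ and $u=1/(2z)$. Their objective $\frac12(1/z-z)$ has the unattained supremum $0$.

(d) Take $f=z^2$ and $g=z-1-e^t$. Then $V=1$ is not attained, while $U=\{0\}$ and $v=0$.

(e) Take $f=z$, $g_1=-z^2$ and $g_2=-e^t$. Then $U=\{u_1>0,\ u_2=0\}$, and the dual objective is $-1/(4u_1)$.

(f) By Theorem 5.

(g) By [15, Theorem 3].

(h) Without a recession direction, Lemma 1 excludes all three cases. Otherwise we may suppose $f'\le0\le g_i'$. At a dual point $(x,u)$, both $f'(x)$ and $\sum_iu_ig_i'(x)$ must then vanish. So $f$ is minimal on $[x,\infty)$, and a consistent primal has a solution. Moreover $(x,su)$ satisfies (2) for all $s\ge0$, with objective $\min f-s\sum_iu_ig_i(x)$. A bounded dual is therefore solved by $(x,0)$.

**6. Critique.** The lower bounds concern the dual exactly as Wolfe posed it. The Lagrangian dual of (7), which does not require the minimum of $L(\cdot,u)$ to be attained, is just the linear relaxation. The requirement of attainment alone imposes the integrality. This is consistent with Wolfe's principal theorem, which implies that (4) has no solution whenever $v<V$.

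Nor do the bounds apply to a dual in which stationarity is required only approximately. In (5), any $u\in K$ equals $\nabla_zF$ at $z=e^t(u-c)$, and there $F_t=e^t\omega(u)$ tends to zero as $t\to-\infty$. Any positive tolerance in (2) therefore admits all the multipliers of the relaxation. Values at nearly feasible dual points may consequently exceed $v$ by the whole integrality gap, however small the tolerance.

Finally, the conjugate duality of [12, 13] and Wolfe's duality differ in their dependence on smoothness. The former yields a concave dual problem for any convex data. The latter does so, in the multipliers, for analytic data, but for $C^\infty$ data it contains all of zero-one programming.
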